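# Evaluating Stacked Bidirectional Recurrent Networks by Checkpointing: Tight Memory Bounds for Every Runtime Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A stack of $k$ recurrent layers can be flattened into one delayed layer that holds $k$ hidden states and processes $T$ inputs in $T+k-1$ timesteps. We determine how far this extends to stacked bidirectional networks in the checkpointing model. In this model the cells are black boxes, evaluation is exact, and the input can be reread for free. For $k\ge 8$, we show that the number of stored states needed for runtime $O(T^{1+\alpha})$ as $T\to\infty$ is $\Theta(k\log k/\alpha)$ if $0<\alpha\le4$, and $\Theta(k+k\log(k/\alpha)/\log\log\alpha)$ if $4\le\alpha\le k$. The constants in the memory bounds are absolute, while the constant in the runtime may depend on $k$ and $\alpha$. Thus every fixed exponent above one requires order $k\log k$ states. With $mk$ states, for a large enough constant $m$, the best exponent is $1+k/(\log k)^{\Theta(m)}$. The same bounds hold when cells are evaluated in parallel.

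## 1. Introduction

Recurrent neural networks (RNNs) can process a sequence of any length in a fixed amount of memory. Stacking layers preserves this property. Turek et al. (2020) prove that a $k$-layer stack is a single-layer delayed RNN (d-RNN) whose state has $k$ blocks and whose output arrives $k-1$ timesteps late. Their construction only changes the time at which each hidden state is computed.

Bidirectional RNNs (Bi-RNNs) add a backward recurrence to each layer (Schuster & Paliwal, 1997), and they too are commonly stacked (Graves et al., 2013). Here Turek et al. give experimental evidence that a d-RNN is a good approximation. They also argue that exact evaluation is slower by a factor of at least $k$, because each layer waits for the one below it. Layer-by-layer evaluation, however, stores entire sequences. This leaves open the cost of exact evaluation when, as in a d-RNN, the number of stored states does not grow with the sequence.

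For a single change of direction the answer is classical. With a fixed number $s$ of checkpoints, a recurrence can be read backwards in time $T^{1+\Theta(1/s)}$, and this is optimal (Chandra, 1973; Swamy & Savage, 1983; Griewank, 1992). Versions of this trade-off are known for list traversal (Ben-Amram & Petersen, 1999; Matias & Porat, 2003), smoothing (Binder et al., 1997), and backpropagation through time (Gruslys et al., 2016). The closest work to ours that we know is the nested checkpointing of Sternberg and Griewank (2006), which treats three alternating sweeps. These results do not determine the dependence on the number of layers. Multiplying the one-layer overhead over $k$ layers suggests that runtime $O(T^{1+\alpha})$ takes about $k^2/\alpha$ states.

In this paper we find the required memory up to an absolute constant factor, for all $k\ge8$ and all $\alpha>0$, assuming that the cells are used as black boxes. The quadratic estimate can be improved substantially: order $k\log k$ states give runtime $O(T^{1.01})$. On the other hand, $o(k\log k)$ states cannot give any exponent that is independent of the depth. Within a constant factor of the memory of a d-RNN, the exponent grows almost linearly in $k$. Our schedules come from weighted trees of time scales. The matching lower bounds come from a game that describes how an arbitrary schedule must use those scales.

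## 2. Background

Given inputs $x_1,\dots,x_T$, a $k$-layer Bi-RNN is defined by $h^{(0)}_t=x_t$ and

$$
\overrightarrow h^{(i)}_t=\overrightarrow F_i\big(\overrightarrow h^{(i)}_{t-1},h^{(i-1)}_t\big),\qquad
\overleftarrow h^{(i)}_t=\overleftarrow F_i\big(\overleftarrow h^{(i)}_{t+1},h^{(i-1)}_t\big),\qquad
h^{(i)}_t=\big(\overrightarrow h^{(i)}_t,\overleftarrow h^{(i)}_t\big),
$$

for $i=1,\dots,k$. The output $y_t$ is a function of $h^{(k)}_t$. We call $\overrightarrow h^{(i)}_t$ and $\overleftarrow h^{(i)}_t$ the *states* of layer $i$ at *position* $t$. The states of one layer and one direction form a *track*. Inputs and initial states are always available for free.

A *schedule* is a sequence of sets of stored states $P_0=\emptyset,P_1,\dots,P_Z$. Step $\tau$ computes one state $\sigma$ whose arguments are free or belong to $P_{\tau-1}$, and then $\sigma\in P_\tau\subseteq P_{\tau-1}\cup\{\sigma\}$. For $t=1,\dots,T$ in turn, the two states in $h^{(k)}_t$ must be stored together at some time. The *runtime* is $Z$ and the *memory* is $\max_\tau|P_\tau|$.

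This is the pebble game of Paterson and Hewitt (1970), the usual model for checkpointing. It allows arbitrary recomputation and does not charge for loop counters. It excludes methods that use the algebraic form of a cell, such as inverting it (MacKay et al., 2018).

For $\alpha>0$, let $S(k,\alpha)$ be the least $S$ such that, for every $T$, some schedule has memory at most $S$ and runtime at most $CT^{1+\alpha}$, with $C$ independent of $T$. All logarithms are to base two.

## 3. Flattening Bidirectional Networks

### 3.1. Complexity

Our main result determines $S(k,\alpha)$ up to a constant factor.

**Theorem 1.** *For every $k\ge8$, with absolute implied constants,*

$$
S(k,\alpha)=
\begin{cases}
\Theta\!\left(\dfrac{k\log k}{\alpha}\right), & 0<\alpha\le4,\\[2ex]
\Theta\!\left(k+\dfrac{k\log(k/\alpha)}{\log\log\alpha}\right), & 4\le\alpha\le k,\\[2ex]
\Theta(k), & \alpha\ge k.
\end{cases}
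$$

*Proof.* See Appendix A.

The two sides of $k\log k$ behave very differently. Above it, the memory is inversely proportional to $\alpha$. Below it, as long as $\alpha\le\sqrt k$, saving a factor $R$ in memory requires an exponent that is doubly exponential in $R$. A similar shape occurs in the pebbling of general graphs (Hopcroft et al., 1977; Lengauer & Tarjan, 1982), although there the memory grows with the size of the graph.

### 3.2. Relation to Delayed RNNs

A d-RNN updates all its blocks at once. Accordingly, define a *flattening with $S$ blocks* to be a schedule with memory at most $S$ in which one timestep may compute any number of states whose arguments are free or already stored. It has *delay* $d$ if it finishes within $T+d$ timesteps.

For a unidirectional stack, Theorem 1 of Turek et al. is a flattening with $k$ blocks and delay $k-1$. Our definition also permits time-dependent wiring and rereading the input. Even with this freedom, bidirectional stacks are much more expensive.

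**Corollary 1.** *Flattenings of a $k$-layer Bi-RNN, $k\ge8$, satisfy the following.*

1. *For each fixed $\alpha>0$, delay $O(T^{1+\alpha})$ requires $\Theta(k\log k)$ blocks, and this many suffice. The constants depend on $\alpha$.*
2. *There are absolute constants $m_0,c_0>0$ such that, if $m_0\le m\le c_0\log k/\log\log k$, the infimum of the $\alpha$ for which $mk$ blocks give delay $O(T^{1+\alpha})$ is $k/(\log k)^{\Theta(m)}$.*

*Proof.* See Appendix A.

### 3.3. Weighted Trees Give Schedules

We divide the sequence into nested segments at levels $0,\dots,L$. On entering a segment of level $v$, the schedule stores the boundary states of only the next $w(v)$ layers below the layer being computed. More distant layers are recovered from coarser levels. A tree specifies which coarser levels are kept up to date.

An *$M$-plan* is a rooted tree whose nodes are numbered $0,\dots,L$ in preorder, with real weights $w(v)\ge1$. The root has weight $w(0)=\infty$, and all other weights are finite. We write $p(v)$ for the parent of $v$ and count $v$ among its own ancestors. We require:

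- **(P1)** Every node has at most $M$ non-root ancestors, and $w(p(v))\ge2w(v)$ for $v\ne0$.
- **(P2)** If $w(v)<k$, then $v-p(v)\le w(v)$.
- **(P3)** If $w(v)<k$, then $\sum_{p(v)<b\le v}w(b)\le M\,w(v)$.

The schedule returns from level $v$ to level $p(v)$ only when it skips more than $w(v)$ layers. Conditions (P2) and (P3) let these layers pay for the time and the memory needed to refine the segments again.

**Lemma 1.** *An $M$-plan with $L\ge1$ and total weight $W=\sum_{v=1}^Lw(v)$ gives $S(k,3k/L)=O(Mk+W)$.*

*Proof.* See Appendix B.

Good plans have weights that increase slowly from each sibling to the next.

**Lemma 2.** *For all integers $n\ge2$ and $m,r\ge1$, there is an $(m+1)$-plan with $L\ge rn^m$ and $W=O\big(r(k+mn^me^n)\big)$.*

*Proof.* See Appendix C.

The factor $e^n$ limits the branching to about $\log\alpha$, which explains the denominator in Theorem 1. Preorder trees also appear in Matias and Porat (2003), where the nodes are positions rather than scales. The tension between depth and total weight resembles that in the trees of Dinitz et al. (2008).

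### 3.4. Every Schedule Plays a Game

The lower bound must cover schedules with no recursive structure. For this purpose we introduce a game $G(u,L)$ between Player and Opponent.

The board has columns $1,\dots,u$ and a stack of at most $L$ rows. The stack is initially empty, and a token starts at column $0$. Player has two kinds of move.

- **Push:** add a new, unmarked row on top of the stack.
- **Jump:** move the token right to a column $j$ and pop the top $r\ge0$ rows. This is legal if those rows have no mark in column $j$. Their marks to the right of column $j$ are erased, and their other marks continue to count.

After each move, Opponent may mark any cells of the top row that lie to the right of the token. The game ends when the token reaches column $u$.

For a parameter $\Lambda>0$, the *score* is the number of unerased marks plus $\Lambda$ times the number of popped rows. Let $V(u,L)$ be the largest score that Player can guarantee, and put $\rho(u,L)=V(u,L)/u$.

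Columns represent layers and rows represent time scales. A mark certifies a stored state. A pop certifies that a missing state had to be recomputed over a much longer interval.

**Lemma 3.** *For all $k\ge2$, $L\ge1$ and $\alpha,\Lambda>0$,*

$$
S(k,\alpha)\ge k\qquad\text{and}\qquad S(k,\alpha)\ge V(k-1,L)-\Lambda\alpha(L+1).
$$

*Proof.* See Appendix D.

Player needs different strategies when rows are plentiful, moderately scarce, and very scarce.

**Lemma 4.** *The following bounds hold for integers $u,L,z,b,m\ge1$ and $n,k\ge2$.*

1. *If $u\ge2$, then $V(u,L)\ge\min\big\{\Lambda u/2,\ \tfrac L4\lfloor\log\min(u/2,L)\rfloor\big\}$.*
2. *If $N=(2n)^b$, then*
$$\rho(4Nz,2NL)\ge\big(1-\tfrac2n\big)\min\big\{\rho(z,L),\ \rho(4z,L)+\tfrac b8\big\}.$$
3. *If $\Lambda=m$, $N=\lceil m\log k\rceil+2$ and $u\le k$, then $\rho(u,N^m)\ge m/2$.*

*Proof.* See Appendix E.

In part 2, Player either halves the ratio of columns to rows, or collects many extra marks while at most doubling that ratio. Iterating this alternative gives the $\log\log\alpha$ in the lower bound.

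## 4. Conclusions

We determined, up to a constant factor, the memory that a stacked Bi-RNN needs for each runtime exponent in the checkpointing model. Reordering cell evaluations flattens a unidirectional stack into $k$ blocks with a delay independent of $T$. For a bidirectional stack, $O(k)$ blocks force a delay whose exponent is almost linear in $k$. An extra factor of order $\log k$ is necessary and sufficient to bring the exponent down to any fixed value above one.

These statements concern the exponent as $T\to\infty$, and the runtime constants of our schedules can be very large. The lower bounds do not restrict approximate evaluation or methods tailored to a particular cell.

## A. Theorem 1 Proof

Note that $S(k,\alpha)$ is nonincreasing in $\alpha$.

**Upper bounds.** Lemmas 1 and 2 show that

$$
S(k,\alpha)=O\big(mk+r(k+mn^me^n)\big)\qquad\text{whenever } rn^m\ge3k/\alpha. \tag{A.1}
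$$

For $\alpha\le64$, take $n=2$, $m=\lceil\log k\rceil$ and $r=\lceil3/\alpha\rceil$. The bound is $O(k\log k/\alpha)$, which has the claimed order throughout this range.

For $64\le\alpha\le k$, take $r=1$, $n=\lfloor(\log\alpha)/3\rfloor$ and $m=\lceil\log(3k/\alpha)/\log n\rceil$. Since $ne^n\le8^n\le\alpha$, we have $n^me^n\le(3k/\alpha)ne^n\le3k$. Thus (A.1) is $O(mk)$, and $\log n=\Theta(\log\log\alpha)$. The case $\alpha\ge k$ follows by monotonicity.

**Lower bounds.** Lemma 3 gives $S(k,\alpha)\ge k$, which settles $\alpha\ge k$. Put $u=k-1$.

*Case 1: $\alpha\le4$.* If $\alpha>u/16$, then $k$ and $1/\alpha$ are bounded, and $S(k,\alpha)\ge k$ suffices. Otherwise set

$$
L=\lfloor u/(4\alpha)\rfloor-1,\qquad \lambda=\lfloor\log\min(u/2,L)\rfloor,\qquad \Lambda=L\lambda/(2u).
$$

Then $L\ge u/(8\alpha)\ge\max(2,u/32)$, so $\lambda=\Omega(\log k)$. Lemma 4(1) gives $V(u,L)\ge L\lambda/4$, whereas $\Lambda\alpha(L+1)\le L\lambda/8$. By Lemma 3, $S(k,\alpha)\ge L\lambda/8=\Omega(k\log k/\alpha)$.

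*Case 2: $4\le\alpha\le2^{\sqrt{\log k}}$.* We may assume that $k$ exceeds an absolute constant. Set $t=\lceil\log\alpha\rceil+6$, $K=2t$ and $n=4K$. Let $b$ be the largest integer with $2^t\big(2(2n)^b\big)^K\le u$. Since $K\log(2n)=o(\log k)$, we have $b\ge1$ and

$$
bK=\Omega\big(\log k/\log(2n)\big)=\Omega(\log k/\log\log\alpha).
$$

Put $N=(2n)^b$, $L_r=(2N)^r$ and $\Lambda=bK/8$. We claim that, for integers $0\le r\le K$ and $s\ge0$,

$$
\rho(2^sL_r,L_r)\ge\big(1-\tfrac2n\big)^r\,\frac{b(r-s)}{16}. \tag{A.2}
$$

We use induction on $r$. For $r=0$ the right side is nonpositive. For $r\ge1$ and $s=0$, Lemma 4(1) gives at least $\min(bK/16,br/4)\ge br/16$.

For $r,s\ge1$, apply Lemma 4(2) with $L=L_{r-1}$ and $z=2^{s-1}L_{r-1}$. The induction hypothesis for $s-1$ and for $s+1$ shows that both terms of the minimum are at least $(1-2/n)^{r-1}b(r-s)/16$. This proves (A.2).

Since $(1-2/n)^K\ge1/2$, we obtain $\rho(2^tL_K,L_K)\ge bK/64$. Player now plays $\lfloor u/(2^tL_K)\rfloor$ copies of this game in succession, each on new rows, as described at the start of Appendix E. The copies cover at least $u/2$ columns and use $L\le u/(64\alpha)$ rows in total. Hence $V(u,L)\ge ubK/128$ and $\Lambda\alpha(L+1)\le ubK/256$. Lemma 3 gives

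$$
S(k,\alpha)\ge ubK/256=\Omega(k\log k/\log\log\alpha).
$$

*Case 3: $\max(4,2^{\sqrt{\log k}})\le\alpha\le k$.* Here $\log\log\alpha\ge\frac12\log\log k$. Let

$$
m=\left\lfloor\frac{\log\big(k/(16\alpha)\big)}{3\log\log k}\right\rfloor .
$$

If $m<1$, the bound $S(k,\alpha)\ge k$ suffices. Otherwise, the number $N$ in Lemma 4(3) is at most $(\log k)^3$, so $N^m\le k/(16\alpha)$. With $\Lambda=m$ and $L=N^m$, Lemma 3 gives

$$
S(k,\alpha)\ge um/2-2m\alpha N^m\ge um/4,
$$

which has the claimed order. ∎

**Proof of Corollary 1.** Every schedule is a flattening. Conversely, a timestep of a flattening with $S$ blocks can be carried out in at most $S$ sequential steps with memory $2S$. So the least number of blocks for delay $O(T^{1+\alpha})$ lies between $S(k,\alpha)/2$ and $S(k,\alpha)$. This proves part 1.

For part 2, suitable $m_0$ and $c_0$ force $k$ to be large. Let $1\le\beta\le\log k/(2\log\log k)$ and $\alpha=k/(\log k)^\beta$. Then $\alpha\ge\sqrt k$, and Theorem 1 gives $S(k,\alpha)=\Theta(\beta k)$. Thus $mk$ blocks suffice when $\beta$ is a small constant times $m$, and they do not suffice when $\beta$ is a large constant times $m$. Both values of $\beta$ are in the permitted range if $m_0$ is large and $c_0$ is small. ∎

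## B. Lemma 1 Proof

Let $B=\lceil T^{1/L}\rceil$. A *segment* of level $v$ is a nonempty set

$$\{1,\dots,T\}\cap\big(sB^{L-v},(s+1)B^{L-v}\big]$$

with $s$ an integer. For a segment $J$ of level $v$ and for $b\le v$, let $J^b$ be the segment of level $b$ that contains $J$.

The *entry state* of a track to $J$ is the state that precedes the track's first state in $J$. Entry states at level $0$ are initial states, so they are free. We regard the output as an additional forward track in layer $k+1$.

For $1\le x\le k$, let $a=a(v,x)$ be the nearest ancestor of $v$ with $w(a)\ge x$. The nodes on the path from $v$ to $a$, excluding $a$, have weights below $x$. By (P1), these weights sum to at most $2x$. Summing (P2) and (P3) along the path gives

$$
v-a\le2x,\qquad \sum_{a<b\le v}w(b)\le2Mx. \tag{B.1}
$$

Say that the memory is *ready for* $(i,v,J)$ if, for every ancestor $b$ of $v$ and every integer $x$ with $1\le x\le\min(w(b),i-1)$, both entry states of layer $i-x$ to $J^b$ are available.

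We define two routines, each of which assumes readiness for $(i,v,J)$. A state is discarded as soon as no active call holds it.

**Sweep$(i,v,J)$** is also given the entry state to $J$ of a track in layer $i$. It computes that track on $J$ in order. It returns the last state and, if asked, one other state.

If $v=L$, then $J$ is one position. The routine obtains both states of layer $i-1$ from Fetch$(i,v,J,1)$, or reads the input if $i=1$, and applies the cell.

If $v<L$, it does the following for each segment $J'\subseteq J$ of level $v+1$, in the order of the track.

1. For $x=1,2,\dots$ up to $\min(w(v+1),i-1)$, obtain both entry states of layer $i-x$ to $J'$ from Fetch$(i,v,J,x)$, and hold them.
2. Call Sweep$(i,v+1,J')$. Keep its last state as the next entry state, and release the states from step 1.

In preorder, every proper ancestor of $v+1$ is an ancestor of $v$. Hence the memory is ready for the call in step 2.

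**Fetch$(i,v,J,x)$** returns one requested state of layer $i-x$. With $a=a(v,x)$, this state must lie in $J^a$ or be an entry state to $J^a$. In the second case it is already available. In the first case the routine proceeds as follows.

1. For each non-root ancestor $b$ of $a$, and each integer $x'<i$ with $w(b)<x'\le w(b)+x$, obtain both entry states of layer $i-x'$ to $J^b$ from Fetch$(i,v,J,x')$, and hold them.
2. Call Sweep$(i-x,a,J^a)$ on the relevant track, and return the requested state.

The requests in step 1 are valid, because $x'>w(b)$ makes $a(v,x')$ a proper ancestor of $b$. After step 1 the memory is ready for $(i-x,a,J^a)$. The entry state needed in step 2 is available because $x\le w(a)$.

The recursion terminates. Each nested Fetch increases $x$, and each nested Sweep either lowers $i$ or keeps $i$ and raises $v$. The schedule is Sweep$(k+1,0,\{1,\dots,T\})$.

**Memory.** Consecutive Sweep calls on the call stack are related in one of two ways.

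- A *refinement* goes from $(i,v)$ to $(i,v+1)$. The caller holds $O(w(v+1))$ states.
- A *drop* goes through Fetch calls with arguments $x_1<\dots<x_r=x$ and arrives at $(i-x,a(v,x))$. The calling Sweep holds $O(x_1)$ states, since it fetches layers in order. The $s$-th Fetch holds at most $2Mx_s$ states.

In a drop, put $a_s=a(v,x_s)$. For $s<r$ we have $x_s\le w(a_s)<x_{s+1}$. The $a_s$ are therefore distinct ancestors of $v$, and (P1) gives $\sum_{s<r}x_s\le2x$. A drop thus holds $O(Mx)$ states in all.

Along the call stack, the values $x$ of the drops sum to at most $k$. Consider the quantity $\sum_{1\le b\le v}w(b)$, which lies in $[0,W]$. A refinement raises it by $w(v+1)$, and by (B.1) a drop lowers it by at most $2Mx$. So the weights $w(v+1)$ of all refinements sum to at most $W+2Mk$. An unfinished refinement or drop at the top of the stack holds $O(W+Mk)$ states by the same estimates. The total memory is $O(W+Mk)$.

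**Runtime.** A call stack contains at most $k$ drops. By the first inequality in (B.1), it contains at most $L+2k$ refinements. Each Sweep launches at most $CB$ further Sweeps, directly or through Fetch calls, where $C$ is independent of $T$. Each Sweep itself applies at most one cell. The runtime is therefore $O(B^{L+3k})=O(T^{1+3k/L})$, with a constant independent of $T$. ∎

## C. Lemma 2 Proof

Give the root $r$ children, each of weight $k+2n^me^n$. Make each of them the top of a complete $n$-ary tree of height $m$.

Any other node has *type* $(j,s)$ if it has height $j\in\{0,\dots,m-1\}$ and is the $s$-th child of its parent, $1\le s\le n$. With $\theta=1+1/m$, give it the weight

$$
w=n^{j+1}\theta^{\,jn+s}\le n^me^n .
$$

Condition (P1) holds with $M=m+1$. The children of the root are exempt from (P2) and (P3).

Let $v$ have type $(j,s)$. The nodes numbered in $(p(v),v]$ are $v$ and the nodes in the subtrees of its $s-1$ earlier siblings. Their number is

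$$
1+(s-1)\frac{n^{j+1}-1}{n-1}\le n^{j+1}\le w(v),
$$

which proves (P2).

At most $n^{j-j'}$ of these nodes have a given type $(j',s')$, so that type contributes weight at most $n^{j+1}\theta^{j'n+s'}$. The exponents $j'n+s'$ are distinct for distinct types and are at most $jn+s$. The total is at most $w(v)/(1-1/\theta)=(m+1)w(v)$, which proves (P3).

Finally, each of the $r$ trees has $n^{m-1-j}$ nodes of type $(j,s)$. Its typed nodes have total weight $n^m\sum_{q=1}^{mn}\theta^q\le(m+1)n^me^n$. This gives the bound on $W$, and counting leaves gives $L\ge rn^m$. ∎

## D. Lemma 3 Proof

Fix a schedule with memory $S$ for $T=B^{L+1}$, where $B$ is a large integer. The letter $c$ denotes a positive number that depends only on $k,L,S$. It may decrease after each move of the game, which is harmless because the number of moves is bounded in terms of $k$ and $L$.

**Runs.** A *run* across an interval $I$ is a subsequence of steps that computes one track on $I$ in order, with each state remaining stored until the next is computed. Its *window* is the time interval from its first step to its last. Restricting a run to disjoint subintervals gives runs with disjoint windows.

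**Claim.** *Let $t$ be an endpoint of an interval $J$. Suppose that at time $\tau$ no state at position $t$ is stored, and no state of layer $i'$ in $J$ is stored. If a state at position $t$ of a layer $i>i'$ is computed at time $\tau'>\tau$, then $(\tau,\tau')$ contains a run of layer $i'$ across $J$.*

Indeed, descending through the layers shows that both states of layer $i'$ at $t$ are computed in $(\tau,\tau')$. Take the track that crosses $J$ towards $t$. Starting at $t$, pass repeatedly to the latest earlier computation of the preceding state on this track. That state remains stored until it is used. As long as it lies in $J$, it was computed after $\tau$, because it was absent at time $\tau$. These steps form the run.

The same tracing from $\overrightarrow h^{(k)}_T$ gives a run of layer $k$ across the whole sequence.

At the start of any run across an interval $I$, some subinterval of $I$ of length at least $(|I|-S)/(S+1)$ contains no stored state. The Claim therefore gives:

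> $(*)$ For every lower layer, the window of a run across $I$ contains a run of that layer across a subinterval of $I$ of length at least $(|I|-S)/(S+1)$.

For large $T$, applying $(*)$ repeatedly gives runs in all $k$ layers with nested windows. Each run has a state stored throughout its window, so $S\ge k$.

**Scenes.** Column $j$ of $G(k-1,L)$ represents layer $k-j$. Consider a position of the game with $\ell$ rows, numbered $1,\dots,\ell$ from the bottom. A *scene* for this position consists of:

- intervals $I_0\supseteq\dots\supseteq I_\ell$;
- a run across $I_\ell$ in the token's layer, with window $\mathcal W$;
- a set of sequence positions for each unerased mark, called its *region*.

We require three properties.

- **(a)** $|I_\ell|\ge cB^{L+1-\ell}$. For $r<\ell$, the interval $I_r$ extends at least $cB^{L+1-r}$ positions beyond $I_{r+1}$ on each side.
- **(b)** At every time in $\mathcal W$, each mark has a stored state of its layer in its region. Marks in the same column have disjoint regions.
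- **(c)** A mark in row $r$ to the right of the token has a region disjoint from $I_r$.

By (b), a position that has a scene has at most $S$ unerased marks. The run of layer $k$ across the whole sequence is a scene for the initial position.

For a column $j$ to the right of the token, let $q(j)$ be its highest marked row, or $0$ if it has no mark.

**Opponent's reply.** Suppose that we have a scene after a move of Player. By symmetry, assume that its run goes forward. Cut $I_\ell$ into $k+1$ nearly equal pieces. For large $B$, each piece has more than $S$ positions. Let $I^a$ be the union of the first $a$ pieces, and let $\mathcal W^a$ be the window of the run restricted to $I^a$.

Consider the columns $j$ to the right of the token with $q(j)<\ell$. Let $Q_a$ consist of those for which, at every time in $\mathcal W^a$, some state of layer $k-j$ is stored in $I_{q(j)}\setminus I^a$. Then $Q_1\supseteq\dots\supseteq Q_{k+1}$, so $Q_a=Q_{a+1}$ for some $a$.

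Opponent marks each column $j\in Q_{a+1}$ in row $\ell$, with region $I_{q(j)}\setminus I^{a+1}$. By (c), this region is disjoint from the earlier regions in its column. We replace $I_\ell$ by $I^{a+1}$ and $\mathcal W$ by $\mathcal W^{a+1}$. The result is a scene, and it has one more property.

- **(d)** If a column $j$ to the right of the token still has $q(j)<\ell$, then $\mathcal W$ contains a run of layer $k-j$ across the entire part of $I_{q(j)}$ on one side of $I_\ell$.

To see this, note that $j\notin Q_a$. So at some time $\tau\in\mathcal W^a$, no state of layer $k-j$ is stored in $I_{q(j)}\setminus I^a$. Some position $t$ in piece $a+1$ has no stored state at time $\tau$, and the run reaches $t$ later in $\mathcal W^{a+1}$. Apply the Claim to the interval from $t$ to the right end of $I_{q(j)}$.

**Player's moves.** Start from a scene with property (d), which holds vacuously in the initial position.

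- *Push.* Choose $B$ disjoint subintervals of length at least $cB^{L-\ell}$ in the middle third of $I_\ell$. Each can serve as $I_{\ell+1}$. This gives $B$ scenes with disjoint windows inside $\mathcal W$.
- *Jump with no pops.* Use $(*)$ to obtain a run in the new layer, and replace $I_\ell$ by its interval.
- *Jump to column $j$ that leaves $\ell'<\ell$ rows.* Legality means that $q(j)\le\ell'$. By (d), $\mathcal W$ contains a run of layer $k-j$ across the part of $I_{\ell'}$ on one side of $I_\ell$. By (a), this part has length at least $cB^{L+1-\ell'}$. It becomes the new $I_{\ell'}$.

In each case the window and the surviving intervals only shrink, and (a)–(c) hold in the new scenes.

**Counting steps.** Let Player follow an optimal strategy, and put $g=(V(k-1,L)-S)/\Lambda$. Every play generated above ends with at most $S$ unerased marks, and hence with at least $g$ pops.

We claim that a scene with $\ell$ rows, reached after $g'$ pops, has a window of at least

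$$cB^{L+1-\ell+g-g'}$$

steps. At the end of a play, this follows from (a) and $g'\ge g$. We then proceed backwards. A jump or a reply preserves $\ell+g'$ and passes to a subwindow. A push raises $\ell$ by one and yields $B$ disjoint subwindows. This proves the claim.

For the initial scene, the runtime is therefore at least $cB^{L+1+g}=cT^{1+g/(L+1)}$. Taking $S=S(k,\alpha)$ and letting $B\to\infty$ gives $g\le\alpha(L+1)$, which is the second inequality of the lemma. ∎

## E. Lemma 4 Proof

To play a *subgame of width $z$ and depth $L$*, Player follows an optimal strategy for $G(z,L)$ on the next $z$ columns, using only new rows above the current stack. If the full game has not ended, Player then pushes until exactly $L$ new rows are present.

The subgame earns at least $V(z,L)$. We credit it only with its own pops, and with the marks that lie both in its columns and in rows created during it. These marks are never erased later, since the token has reached or passed them. Player can *finish* at any time by jumping to the last column with no pops, which erases nothing.

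**Part 1.** Whenever it is legal, for some $x\ge1$, to advance $x$ columns and pop $x$ rows, Player does so. Otherwise Player pushes. Player finishes when the token has advanced at least $u/2$ columns, or when the stack is full and no such jump is legal. In the first case the score is at least $\Lambda u/2$.

In the second case, let $p_s$ be the token's column at the last decision made with row $s$ of the final stack on top. Then $p_1\le\dots\le p_L<u/2$. No jump of the above form was legal at that decision. So for each $x\le\min(s,u/2)$, column $p_s+x$ had a mark in one of the rows $s-x+1,\dots,s$. These marks are never erased.

For $1\le a\le\log\min(u/2,L)$ and each positive multiple $s\le L$ of $2^a$, we thus find $2^{a-1}$ marks in the rectangle

$$
\text{rows }(s-2^a,s]\quad\times\quad\text{columns }(p_s+2^{a-1},p_s+2^a].
$$

These rectangles are disjoint. For equal $a$, their rows are disjoint. If $a'<a$ and the rows of $(a',s')$ meet those of $(a,s)$, then $s'\le s$. In that case $p_{s'}+2^{a'}\le p_s+2^{a-1}$, so their columns are disjoint.

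Each $a$ contributes $\lfloor L/2^a\rfloor2^{a-1}\ge L/4$ marks, which proves the bound.

**Part 2.** Let $u=4Nz$. All subgames have depth $L$, and we call the $L$ rows left by a subgame a *group*. Between subgames, Player finishes if fewer than $u/(2n)$ columns remain. Note that $u/(2n)\ge4z$.

In the first phase, Player applies the first possible rule below.

1. If, for some $r\ge1$, a legal jump advances at most $rz/n$ columns and pops the top $r$ groups, make that jump.
2. If the stack has fewer than $N$ groups, play a subgame of width $z$.
3. Enter the second phase.

In the second phase, Player plays only subgames of width $4z$. There are at most $N$ of these, so the stack never exceeds $2NL$ rows.

Each group is popped at most once, so rule 1 skips at most $u/n$ columns in total. The subgames therefore cover at least $(1-2/n)u$ columns. If the second phase is never entered, they earn at least $(1-2/n)u\,\rho(z,L)$, as required. Otherwise they earn at least

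$$(1-2/n)\,u\min\{\rho(z,L),\rho(4z,L)\},$$

and it suffices to find $bu/8$ further marks.

Consider the $N$ groups present at the start of the second phase. None of them is ever popped. Let $p_s$ be the token's column at the last first-phase decision made with group $s$ on top. Then $p_{s+1}\ge p_s+z$, and rule 1 did not apply at any of these decisions.

Write $s\in\{1,\dots,N-1\}$ in base $2n$. Call $s$ *good* if its lowest nonzero digit is at least $n$. For good $s$, let $D_s$ be the place value of that digit, and let $s^-$ be $s$ with that digit replaced by zero. Then $s-s^-\ge nD_s$.

The columns in $(p_s,p_s+D_sz]$ exist, because $D_sz\le u/(2n)$. Since rule 1 failed for $r=s-s^-$, each of these columns has a mark in one of the groups $s^-+1,\dots,s$. These marks lie to the right of the subgames that created their rows, so they have not been credited to any subgame.

The marks found for good $s<s'$ are distinct.

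- If $D_s\le D_{s'}$, then $s'\ge s+D_s$. Hence $p_{s'}\ge p_s+D_sz$, and the columns are disjoint.
- If $D_s>D_{s'}$, then $s$ is a multiple of $2nD_{s'}$ below $s'$. Hence $(s')^-\ge s$, and the groups are disjoint.

For each of the $b$ place values $D$, there are $N/(2D)$ good numbers with $D_s=D$. Together they contribute $Nz/2=u/8$ marks. Summing over the place values gives $bu/8$.

**Part 3.** Let $\gamma_0=0$ and $\gamma_{r+1}=(\gamma_r+1)/(1+1/m)$. Then $\gamma_r=m\big(1-(1+1/m)^{-r}\big)$, so $\gamma_r\le m$ and $\gamma_m\ge m/2$. We prove by induction on $r$ that $\rho(u,N^r)\ge\gamma_r$ for all $u\le k$. The case $r=0$ is trivial.

For the inductive step, Player works in rounds. A round begins with an empty stack and one push. Let $U$ be the total width of the subgames played so far in the round. Let $z$ be the number of consecutive columns, starting just to the right of the token, that have a mark somewhere in the stack.

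- If $z>U/m$, Player plays a subgame of width $z$ and depth $N^r$. The $z$ marks already present survive, so this earns at least $(\gamma_r+1)z$.
- If $z\le U/m$, the round ends. Player jumps to the first column with no mark and pops the whole stack, earning at least $\Lambda=m$. If there is no such column, Player finishes.

A round also ends if a subgame reaches the last column.

Apart from the unmarked column at its end, a round advances at most $(1+1/m)U$ columns and earns at least $(\gamma_r+1)U$. The unmarked column, if there is one, earns at least $m\ge\gamma_{r+1}$. Every round thus earns at least $\gamma_{r+1}$ per column.

After the first subgame of a round, $U\ge1$, and each later subgame multiplies $U$ by more than $1+1/m$. Since $U\le k$, a round has at most $1+m\log k$ subgames. The stack therefore has at most $1+(1+m\log k)N^r\le N^{r+1}$ rows, which completes the induction. ∎
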